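\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bz}{\bm z}
\newcommand{\bh}{\bm h}
\newcommand{\bff}{\bm f}
\newcommand{\bF}{\bm F}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{Everyone on air: a 3/2 law at the onset of synchronization\\ in the wide all-to-all Kuramoto model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An oscillator on a sphere of high dimension can lock to many frequencies at once, and its stationary amplitudes have been proposed as an attention layer, the radio head. In that model the sources do not respond. We close the loop and let $N$ oscillators in $\mathbb C^m$, with $m\ge N$, listen to one another. On any network with fixed gains, the radio-head closed form is exact in every state with constant overlaps, and at least one such stationary state is transversally stable, with no exponential growth into unused dimensions. For all-to-all coupling, large $N$ and an even, unimodal frequency density that is smooth at its peak, synchronization starts at half of Kuramoto's coupling and does not follow his square root. At a small relative distance $\delta$ above threshold, the order parameter of every transversally stable stationary state is asymptotic to an explicit multiple of $\delta^{3/2}$. Its field has a parabolic spectrum, spread over at least of order $1/\delta$ orthogonal stations. The first burst of synchrony from orthonormal initial states also has size $\delta^{3/2}$, and a universal shape. We do not prove that the stationary states attract.
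\end{abstract}

\maketitle

An audience that claps in time settles on one rhythm. A city full of radios organizes differently: many transmitters share the air, and each listener picks up a few. Kuramoto's model describes the audience~\cite{kuramoto,strogatz}. Phase oscillators whose natural frequencies have a symmetric density $g$, with one rounded peak, stay incoherent up to the coupling $2/\pi g(0)$. Beyond it one collective frequency appears, with an amplitude that grows as the square root of the distance to threshold~\cite{chiba}.

Arola-Fern\'andez, Khadraoui and Arenas (AKA) recently supplied the listener~\cite{aka}, following earlier work on attention by synchronization~\cite{pg}. Their radio head is an oscillator on a sphere, driven by stations of different frequencies. It locks to many of them together, and its amplitudes form an attention layer. Two things are imposed from outside, however. The stations do not respond, and the closed form discards the beats between them, which is exact for orthogonal contents. In self-attention every token is both a source and a listener, and in its simplest dynamical models, which have no frequencies, the tokens merge into one cluster~\cite{geshkovski}. Do radio heads that listen to each other also fall back on one rhythm, or do they create their own stations?

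Mutually coupled oscillators on spheres have a long history~\cite{lohe}. With randomly oriented rotations, their transition is continuous in even dimensions and discontinuous in odd ones~\cite{cgo}. Chandra and Ott found that in even dimensions incoherence can lose stability below Kuramoto's value, and they observed bursts of order there~\cite{co}. In Hilbert space, a related model has closed equations for the overlaps and locks at strong coupling~\cite{ar}. When one global constraint replaces the individual norms, a solvable model with a square-root onset results~\cite{ikeda}. On the circle, higher harmonics in the coupling can change the exponent from $1/2$ to $1$~\cite{daido,crawford}. None of these theories describes a collective field made of many frequencies, each along its own direction.

Here we solve that problem at its onset, for heads at least as wide as the population. The normalization found by AKA turns out to favour a broad spectrum: the same power recruits up to twice as much synchrony when it is spread over many stations. Two exact sum rules then fix the spectrum and give the exponent $3/2$ (Table~\ref{tab}). The same exponent governs the first rise of synchrony in time. All proofs are in the Supplemental Material (SM).

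\emph{Model.}---Token $i=1,\dots,N$ is a unit vector $\bz_i\in\mathbb C^m$ with a natural frequency $\omega_i$. Throughout, the head is \emph{wide}, $m\ge N$. With $\langle\bm a,\bm b\rangle=\Re\bm a^\dagger\bm b$, every token obeys the receiver equation of Ref.~\cite{aka}, driven by the others,
\begin{equation}
\dot\bz_i=\ii\omega_i\bz_i+K(\bh_i-r_i\bz_i),\quad \bh_i=\sum_jG_{ij}\bz_j .
\label{eq:model}
\end{equation}
The coupling is $K>0$, the gains $G_{ij}$ are fixed real numbers, and $r_i=\langle\bh_i,\bz_i\rangle$ is the signal caught by token $i$. For $m=1$ and $G_{ij}=1/N$ this would be Kuramoto's model.

The overlaps $Q_{ij}=\bz_j^\dagger\bz_i$ obey a closed equation,
\begin{equation}
\dot Q=MQ+QM^\dagger,\quad M=KG+{\rm diag}(\ii\omega_i-Kr_i),
\label{eq:gram}
\end{equation}
with $r_i=\sum_jG_{ij}\Re Q_{ij}$. A solution is \emph{stationary} if $Q$ is constant. Small components $x_i$ along an unused direction follow $\dot x=Mx$ to first order. We therefore call a stationary state \emph{transversally stable} if no eigenvalue of $M$ has a positive real part.

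\begin{table}[t]
\caption{Two onsets of synchronization, all to all. Left, the classical results for $g''(0)<0$. Right, Theorems~\ref{th:threshold}--\ref{th:burst}; the middle three rows refer to transversally stable stationary states. In each column $\delta$ is the relative distance to its own threshold.}
\label{tab}
\footnotesize
\begin{tabular}{@{}lll@{}}
\hline\hline
 & phases, $m=1$ & wide, $m\ge N$\\
\hline
threshold & $2/\pi g(0)$ & $1/\pi g(0)$\\
order parameter & $\delta^{1/2}$ & $\delta^{3/2}$\\
stations & one & $\gtrsim1/\delta$\\
spectrum & a line & a parabola\\
amplitude equation & cubic, local & cubic, with memory\\
\hline\hline
\end{tabular}
\end{table}

\emph{Solution.}---In a stationary state the orthogonality of the stations is forced, so there are no beats to discard.

\begin{theorem}\label{th:any}
Let $m\ge N$, with any gains and frequencies.

(a) In a stationary state there are finitely many frequencies $\xi_k$ and mutually orthogonal complex subspaces $V_k$ such that $\bh_i=\sum_k\bh_{ik}e^{\ii\xi_kt}$ with $\bh_{ik}\in V_k$. With $\Delta_{ik}=\xi_k-\omega_i$ and sums over the nonzero $\bh_{ik}$,
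\begin{gather}
\bz_i=\sum_k\frac{K\bh_{ik}}{Kr_i+\ii\Delta_{ik}}\,e^{\ii\xi_kt}+\bm c_ie^{\ii\omega_it},\label{eq:head}\\
\sum_k\frac{K^2|\bh_{ik}|^2}{(Kr_i)^2+\Delta_{ik}^2}+|\bm c_i|^2=1,\qquad r_i\bm c_i=0.\label{eq:norm}
\end{gather}

(b) A transversally stable stationary state exists.

(c) If the $\bz_i(0)$ are linearly independent and all signals $r_i(t)$ converge, their limits are the signals of a transversally stable stationary state.
\end{theorem}

Equations~\eqref{eq:head} and \eqref{eq:norm} are the radio head of AKA, locked for $r_i>0$ and silent for $r_i=0$. The mirror branch $r_i<0$ is also allowed, and our results include it. Transversal stability has a second justification besides (c). If Eq.~\eqref{eq:gram} is given a linewidth $D$, every limit of its equilibria as $D\to0$ is transversally stable [SM, Sec.~\ref{S:any}].

From now on $G_{ij}=1/N$, so all tokens hear the same field $\bh=N^{-1}\sum_j\bz_j$, and $|\bh|$ is the order parameter. The frequencies approximate a probability density $g$ that is \emph{even, nonincreasing on $[0,\infty)$ and $C^2$ near $0$}. We measure the approximation by
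\begin{equation}
d_N=\sup_\psi\Big|\frac1N\sum_i\psi(\omega_i)-\int\psi g\,d\omega\Big|,
\end{equation}
over complex 1-Lipschitz functions with $|\psi|\le1$. Gaussian, Lorentzian and uniform densities qualify. Frequencies that encode age, as in Ref.~\cite{aka}, are equally spaced. If they fill a fixed interval, then in a rotating frame $g$ is uniform and $d_N=O(1/N)$.

In a stationary state, station $k$ has power $p_k=K^2|\bh_k|^2$, and the total is $P=K^2|\bh|^2$. By Eq.~\eqref{eq:norm}, $K|r_i|=\mu(\omega_i)$, where the \emph{band} $\mu(\omega)$ is the positive root of
\begin{equation}
\sum_k\frac{p_k}{\mu^2+(\omega-\xi_k)^2}=1,
\label{eq:band}
\end{equation}
or zero if there is none. The same function appears in Biane's description of free convolution with a semicircle~\cite{biane}. Its area is
\begin{equation}
\int\mu\,d\omega=\pi P-\cE,\qquad \cE=\iint_\Omega|S'|^2,
\label{eq:area}
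\end{equation}
where $S(w)=\sum_kp_k/(w-\xi_k)$ and $\Omega$ is the part of the complex plane above the graph of $\mu$.

The listeners must give back the field that they hear, since $|\bh|^2=N^{-1}\sum_ir_i$. For large $N$ this requires $P\le Kg(0)\int\mu\,d\omega$. One station has a semicircular band of area $\pi P/2$, and needs Kuramoto's coupling. A broad spectrum of many stations makes $\cE/P$ small, and the requirement drops to
\begin{equation}
K_c=\frac1{\pi g(0)} .
\end{equation}

\emph{The threshold.}---This is also the linear instability threshold of incoherence, in line with Refs.~\cite{co,ikeda}. In a wide head it controls the nonlinear dynamics of a finite population.

\begin{theorem}\label{th:threshold}
Take the wide all-to-all model with $g$ as above, and fix $K\ne K_c$. There are $c,C>0$, depending only on $g$ and $K$, such that the following holds when $d_N\le c$.

(a) Let $K>K_c$. Every solution with linearly independent initial states has $\limsup_{t\to\infty}|\bh|\ge c$. From orthonormal states, $|\bh|$ reaches $c$ by the time $C\ln N$. Every transversally stable stationary state has $|\bh|\ge c$.

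(b) Let $K<K_c$. From orthonormal states, $|\bh(t)|\le C(1+t)N^{-1/2}$ for $0\le t\le c\min(N^{1/3},d_N^{-1/2})$.
\end{theorem}

Part (a) has a short explanation. The coordinates of independent states span all solutions of $\dot x=M(t)x$, so these solutions are bounded. If the field stayed weak, one of them would grow exponentially [SM, Sec.~\ref{S:threshold}].

\emph{The 3/2 law.}---Let $K=(1+\delta)K_c$. Near the onset the density enters only through $K_c$ and
\begin{equation}
b=\frac1\pi\int\frac{1-g(\omega)/g(0)}{\omega^2}\,d\omega ,
\end{equation}
which set the units of frequency and of order,
\begin{equation}
\Gamma=\frac\delta b,\qquad h_0=\frac{\delta^{3/2}}{bK_c}.
\end{equation}
The \emph{critical limit} is any sequence of wide all-to-all models, with fixed $g$ as above, along which $\delta\downarrow0$ and $d_N\le\delta^{12}$. This includes letting $N\to\infty$ first. We have not optimized the power $12$.

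\begin{theorem}\label{th:law}
In the critical limit every stationary state has $|\bh|=O(\delta^{3/2})$. For any choice of transversally stable stationary states,
\begin{equation}
\frac{|\bh|}{h_0}\to\frac{\pi}{\sqrt{12}},
\label{eq:law}
\end{equation}
and for every bounded continuous $\varphi$,
\begin{equation}
\sum_k\frac{|\bh_k|^2}{h_0^2}\,\varphi\Big(\frac{\xi_k}\Gamma\Big)\to\int_{-\pi/2}^{\pi/2}\Big(\frac{\pi^2}4-x^2\Big)\varphi(x)\frac{dx}{2\pi}.
\label{eq:parabola}
\end{equation}
In these states, for small $\delta$, any $n$ stations carry at most a fraction $(7n\delta)^{1/3}$ of the power.
\end{theorem}

For a Lorentzian density $bK_c=1$, and the law reads $|\bh|\simeq\pi\delta^{3/2}/\sqrt{12}$. The stations are orthogonal, so the number of dimensions occupied by the field diverges at the onset. We do not assume that the state is unique or that its spectrum is symmetric.

The exponent can be anticipated by counting scales. A smooth band of height $\mu$ and width $\ell$ has $P\sim\mu\ell$ and $\cE\sim\mu^2$. The in-phase part of the self-consistency allows only $\cE\lesssim\delta P$, so $\mu\lesssim\delta\ell$. The quadrature part says that a station away from the peak of $g$ suffers a phase lag proportional to its frequency, which the slope of the band must cancel. This gives the parabola and $\mu\sim\ell^2$. Hence $\ell\lesssim\delta$ and $P\lesssim\delta^3$. The proof turns the two parts into exact sum rules, valid for any spectrum [SM, Secs.~\ref{S:rules} and \ref{S:law}]. A parabola of half width greater than $\pi\Gamma/2$ cannot sustain itself, and a narrower one is transversally unstable.

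\emph{The first burst.}---The scale $h_0$ also appears in the dynamics, with no assumption of stationarity or stability. Let $a(s)$ be the real solution of
\begin{equation}
a'(s)=a(s)-\frac12\iint_{u,v>0}a(s-u)\,a(s-v)\,a(s-u-v)
\label{eq:amp}
\end{equation}
with $e^{-s}a(s)\to1$ as $s\to-\infty$.

\begin{theorem}\label{th:burst}
The profile $a$ is unique and exists for all $s$. It rises to a first peak, of height at most $\sqrt8$, at a finite $s$. In the critical limit, from orthonormal initial states, there are times $t_*\sim\ln(N\delta^4)/2\Gamma$ such that
\begin{equation}
\frac{|\bh(t_*+s/\Gamma)|}{h_0}\to|a(s)|
\end{equation}
in $L^2$ on every bounded interval of $s$.
\end{theorem}

Equation~\eqref{eq:amp} contains no parameter. It replaces the Stuart--Landau equation of Kuramoto's onset, and belongs to the family of cubic equations with memory known from critical layers and plasmas~\cite{hickernell,berk}. Each memory integral extends over a time $1/\delta$. Growth $\delta|\bh|$ is therefore balanced by $|\bh|^3/\delta^2$ instead of $|\bh|^3$, which again gives $3/2$ [SM, Sec.~\ref{S:burst}].

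\emph{Discussion.}---A single radio head locks with Kuramoto's exponent~\cite{aka}. A wide all-to-all population of them has a different one, although its coupling is the plain Kuramoto coupling and its frequencies have one peak. Near the onset, its transversally stable stationary states contain what the radio head had to be given: many stations, with distinct frequencies and orthogonal contents. Such a state cannot collapse to one direction, and the number of directions that it needs grows without bound as the threshold is approached.

Three questions remain open. We have not studied perturbations inside the occupied dimensions, so the stationary states may fail to attract, and Theorems~\ref{th:threshold} and \ref{th:burst} are compatible with endless bursts like those of Ref.~\cite{co}. We have used $m\ge N$, while the count of stations suggests that a width somewhat above $1/\delta$ could be enough. Finally, the critical law is proved for uniform gains, and the gains of a trained layer depend on content.

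\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\noindent Section~\ref{S:any} proves Theorem~\ref{th:any} and Sec.~\ref{S:threshold} proves Theorem~\ref{th:threshold}. Section~\ref{S:rules} derives the two sum rules, from which Sec.~\ref{S:law} obtains Theorem~\ref{th:law}. Section~\ref{S:burst} proves Theorem~\ref{th:burst}. The proofs use only textbook analysis.

\section{Stationary states on any network}\label{S:any}

\subsection{A growth lemma}

We use a quantitative form of the familiar fact that exponential instability survives small perturbations.

\begin{lemma}\label{lem:growth}
Let a matrix $A$ have an eigenvalue $\lambda_0$ with unit eigenvector $x_0$. Let $0<\gamma<\Re\lambda_0$, and suppose that $\|(\lambda-A)^{-1}\|\le B$ on the line $\Re\lambda=\gamma$. If $T\ge1$ and $\|E(t)\|\le1/(2B)$ on $[0,T]$, the solution of $\dot x=(A+E)x$, $x(0)=x_0$, obeys
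\begin{equation}
\max_{[T-1,T]}|x|\ge\frac{e^{\gamma(T-1)}}{B\sqrt{8\,\Re\lambda_0}} .
\end{equation}
\end{lemma}

\begin{proof}
For $t<0$ put $x=e^{\lambda_0t}x_0$ and $E=0$. Let $\vartheta$ equal $1$ before $T-1$, equal $0$ after $T$, and be linear in between. Then $y=\vartheta e^{-\gamma t}x$ lies in $L^2(\mathbb R)$ and solves $(\partial_t+\gamma-A)y=Ey+\dot\vartheta e^{-\gamma t}x$. Plancherel's theorem gives $\|y\|_2\le\frac12\|y\|_2+Be^{-\gamma(T-1)}\max_{[T-1,T]}|x|$. Negative times alone give $\|y\|_2^2\ge1/(2\,\Re\lambda_0)$.
\end{proof}

Let $Z$ be the $N\times m$ matrix with rows $\bz_i^\top$, so that $Q=ZZ^\dagger$ and $\dot Z=M(t)Z$. If the initial states are independent, $Z$ has rank $N$ at all times. Every solution of $\dot x=M(t)x$ then has the form
\begin{equation}
x(t)=Z(t)v,\qquad |x(t)|\le\sqrt N\,|v| .
\label{S:bounded}
\end{equation}
For orthonormal initial states we may take $v=Z(0)^\dagger x(0)$, and $|v|=|x(0)|$.

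\subsection{Proof of Theorem~\ref{th:any}}

\emph{(a) Closed form.} In a stationary state $M$ is constant and $Z(t)=e^{tM}Z(0)$ is bounded on $\mathbb R$. Hence $Z=\sum_kZ_ke^{\ii\xi_kt}$, with distinct real $\xi_k$. The matrix
\begin{equation}
Z(t+s)Z(t)^\dagger=\sum_{k,l}e^{\ii\xi_ks}e^{\ii(\xi_k-\xi_l)t}Z_kZ_l^\dagger=e^{sM}Q
\end{equation}
does not depend on $t$, so $Z_kZ_l^\dagger=0$ for $k\ne l$. Let $V_k$ be the span of the rows $\bz_{ik}$ of $Z_k$. Equation~\eqref{eq:model} reads $(Kr_i+\ii\Delta_{ik})\bz_{ik}=K\bh_{ik}$. If $\bh_{ik}\ne0$, this determines $\bz_{ik}$. If $\bh_{ik}=0$, then $\bz_{ik}=0$ unless $r_i=0$ and $\xi_k=\omega_i$, and that component is $\bm c_i$. Orthogonality and $|\bz_i|=1$ give Eq.~\eqref{eq:norm}.

\emph{(b) Existence.} For a linewidth $D>0$ consider
\begin{equation}
\dot Q=(M-D)Q+Q(M-D)^\dagger+2DI,\qquad M=M(Q).
\end{equation}
It preserves positive semidefiniteness, by variation of constants. It preserves the unit diagonal, because $\dot Q_{ii}=2(Kr_i+D)(1-Q_{ii})$. Its flow thus maps a compact convex set into itself, and by Brouwer's theorem it has an equilibrium $Q_D$ there. At any such equilibrium, a left eigenvector $y^\dagger M=\lambda y^\dagger$ gives $(\Re\lambda-D)\,y^\dagger Q_Dy=-D|y|^2$, so $\Re\lambda<D$. Every limit point of equilibria as $D\to0$ is therefore an equilibrium of Eq.~\eqref{eq:gram} with no unstable eigenvalue of $M$. It is the overlap matrix of $N$ unit vectors, since $m\ge N$.

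\emph{(c) Limits.} Let $M(t)\to M_\infty$, and let $\bar Q$ be a limit point of $T^{-1}\int_0^TQ\,dt$. The signals are linear in $Q$, so $M(\bar Q)=M_\infty$. Averaging Eq.~\eqref{eq:gram} gives $M_\infty\bar Q+\bar QM_\infty^\dagger=0$. If $M_\infty$ had an unstable eigenvalue, Lemma~\ref{lem:growth} with $A=M_\infty$, started at a late time, would contradict Eq.~\eqref{S:bounded}. \qed

\section{The threshold}\label{S:threshold}

From here on $G_{ij}=1/N$ and $\bff=K\bh$. A bar over an expression with the index $i$ denotes its average over $i$. Positive constants $c,C$ may change from line to line. Unless stated, they depend only on $g$, and on $K$ in Theorem~\ref{th:threshold}.

\subsection{Linear response}

Since $g$ is even and unimodal, $g=\int\bm1_{[-L,L]}\,\kappa(dL)$ almost everywhere, for a measure $\kappa$ on $(0,\infty)$ of mass $g(0)$. Near the origin $\kappa$ has the density $-g'(L)\le CL$, and $\int2L^{-1}\kappa(dL)=\pi g(0)b$. For $\Re\lambda>0$ let
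\begin{equation}
\chi(\lambda)=\int\frac{g\,d\omega}{\lambda-\ii\omega}=\pi g(0)-2\int\arctan(\lambda/L)\,\kappa(dL),\qquad \chi_N(\lambda)=\overline{(\lambda-\ii\omega_i)^{-1}} .
\label{S:chi}
\end{equation}
Then $\Re\chi\le\pi g(0)$, and $|\chi_N-\chi|\le d_N(\gamma^{-1}+\gamma^{-2})$ for $\Re\lambda\ge\gamma$. The function $\chi_N$ is the Laplace transform of $k_N(t)=\overline{e^{\ii\omega_it}}\,\bm1_{t>0}$. Truncating $\bff$ at $T$ and using Plancherel's theorem,
\begin{equation}
\int_{-\infty}^Te^{-2\gamma t}\langle\bff,k_N*\bff\rangle\,dt\le\big[\pi g(0)+d_N(\gamma^{-1}+\gamma^{-2})\big]\int_{-\infty}^Te^{-2\gamma t}|\bff|^2dt .
\label{S:passive}
\end{equation}
In the critical limit, dominated convergence in Eq.~\eqref{S:chi} gives
\begin{equation}
\Pi_0(\zeta):=\frac{1-K\chi_N(\Gamma\zeta)}\delta\to\zeta-1,\qquad\text{locally uniformly in }\Re\zeta>0 .
\label{S:Pi0}
\end{equation}

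\subsection{Above threshold}

Let $K>K_c$ and $A=KG+{\rm diag}(\ii\omega_i)$. On the positive axis $K\chi$ is real and goes from $K/K_c$ to $0$, so $1-K\chi$ has a positive zero. Choose a smaller $\gamma>0$ such that no zero has real part $\gamma$. Since $\chi\to0$ along that line, $|1-K\chi|\ge c$ on it.

For small $d_N$ the same bound holds for $\chi_N$, and by Rouch\'e's theorem $1-K\chi_N$ has a zero near the positive zero of $1-K\chi$. It is an eigenvalue of $A$. As $G$ is a projection of rank one, the Sherman--Morrison formula gives, on $\Re\lambda=\gamma$,
\begin{equation}
\|(\lambda-A)^{-1}\|\le\frac1\gamma+\frac K{\gamma^2|1-K\chi_N(\lambda)|}\le B,
\end{equation}
with $B$ independent of $N$. Also $\|M-A\|\le K|\bh|$. Lemma~\ref{lem:growth} thus applies on any time interval on which $K|\bh|\le1/(2B)$. By Eq.~\eqref{S:bounded}, no such interval is infinite if the initial states are independent. For orthonormal states, one that begins at $t=0$ has length at most $C\ln N$. In a transversally stable stationary state $e^{tM}$ grows at most polynomially, so $K|\bh|>1/(2B)$. This proves Theorem~\ref{th:threshold}(a).

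\subsection{The field equation, and the proof below threshold}

Let the initial states be orthonormal, put $\bz_i^0=e^{\ii\omega_it}\bz_i(0)$, and set $\bff$ and $\bz_i^0$ to zero for $t<0$. For any field $\bff$ define
\begin{equation}
\bu_i[\bff](t)=\int_{-\infty}^te^{\ii\omega_i(t-t')}\bff\,dt',\qquad Y(t)=\int_{-\infty}^t|\bff|\,dt',\qquad U(t)^2=\sup_{t'\le t}\overline{|\bu_i(t')|^2}\le Y(t)^2 .
\end{equation}
Define also the real-trilinear form
\begin{equation}
\cC[\bff_1,\bff_2,\bff_3](t)=\int_{-\infty}^t\overline{e^{\ii\omega_i(t-t')}\langle\bff_1,\bu_i[\bff_2]\rangle\,\bu_i[\bff_3]}\,dt',\qquad|\cC|\le Y[\bff_1]\,U[\bff_2]\,U[\bff_3],
\label{S:cubic}
\end{equation}
and write $\cC[\bff]$ when the arguments agree. We claim that, as long as $Y\le1$,
\begin{equation}
\bff-Kk_N*\bff=K\overline{\bz_i^0}-K\cC[\bff]+O\big(N^{-1/2}Y+Y^2U^2\big).
\label{S:field}
\end{equation}

By Duhamel's formula this is exact, without an error term, if $\bu_i$ is replaced by $\bz_i$ in $\cC$. Split $\bz_i=\bm q_i+\bm y_i$, with $\bm q_i=\bz_i^0\exp(-\int_0^tKr_i)$. The $\bm q_i$ are orthogonal, and both $\bm q_i$ and $\bm y_i$ are bounded because $|Kr_i|\le|\bff|$. Write
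\[
\langle\bff,\bz_i\rangle\bz_i=\langle\bff,\bz_i\rangle\bm q_i+\langle\bff,\bm q_i\rangle\bm y_i+\langle\bff,\bm y_i\rangle\bm y_i .
\]
With any phase factors, the averages of the first two terms are $O(N^{-1/2}|\bff|)$, by orthogonality and by Bessel's inequality. For the third, $\bm y_i=\bu_i-\int_0^te^{\ii\omega_i(t-t')}Kr_i\bm y_i\,dt'$, so Gronwall's inequality bounds the root mean square of $\bm y_i-\bu_i$ by $CYU$. This proves Eq.~\eqref{S:field}.

Now let $K<K_c$, $1\le T\le cd_N^{-1/2}$ and $\gamma=1/T$. Then $K$ times the bracket in Eq.~\eqref{S:passive} is at most a constant below one. Pairing Eq.~\eqref{S:field} with $e^{-2\gamma t}\bff$ and using the Cauchy--Schwarz inequality gives $Y(t)\le C_1T[N^{-1/2}+Y(t)^3]$ for $t\le T$, while $Y\le1$. If also $T<N^{1/3}/(2C_1)$, continuity gives $Y(T)\le2C_1TN^{-1/2}<1$. Finally $|\bz_i-\bz_i^0|\le Y$, so $|\bh|\le N^{-1/2}+Y$. For $t\le1$ this last inequality and Gronwall's give $|\bh|\le e^KN^{-1/2}$. This proves Theorem~\ref{th:threshold}(b). \qed

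\section{The band and two sum rules}\label{S:rules}

\subsection{The band of an arbitrary spectrum}

Let $\nu$ be the measure with finitely many masses $p_k>0$ at the points $\xi_k$, and total mass $P$. Its band $\mu$ is positive on the \emph{locked set} $\{\omega:\sum_kp_k/(\omega-\xi_k)^2>1\}$, a finite union of bounded intervals that contains every $\xi_k$. The band is continuous and semialgebraic, hence piecewise monotone, and it is analytic on the locked set. For a real function $\phi$ put
\begin{equation}
w(\omega)=\omega+\ii\mu(\omega),\qquad\rho_k(\omega)=|w(\omega)-\xi_k|,\qquad S_\phi(w)=\sum_k\frac{p_k\phi(\xi_k)}{w-\xi_k},\qquad S=S_1 .
\end{equation}
In integrals over $\omega$ these functions are evaluated at $w(\omega)$ unless stated. By definition $\sum_kp_k\rho_k^{-2}\le1$, with equality on the locked set. Hence
\begin{equation}
\Im S(w(\omega))=-\mu,\qquad\mu\le\sqrt P,\qquad\rho_k^2\ge p_k,\qquad\sum_kp_k/\rho_k\le\sqrt P .
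\label{S:basic}
\end{equation}

\begin{lemma}\label{lem:band}
(a) $|\mu\mu'|\le\sqrt P$.

(b) Let $\phi$ have Lipschitz constant $l$, and let $\Phi(\omega)=\phi(\omega)+\sum_kp_k\rho_k^{-2}[\phi(\xi_k)-\phi(\omega)]$ be its attention average. Then $|\Phi|\le\sup|\phi|$, $|\Phi-\phi|\le l\sqrt P$, and $\Phi$ is $2l$-Lipschitz.

(c) With $\cE_\phi=\Re\iint_\Omega S_\phi'\,(S')^*$, where $*$ is complex conjugation, $-\int\Im S_\phi\,d\omega=\pi\int\phi\,d\nu-\cE_\phi$.

(d) For $R>0$ and $R'>\sqrt P$, $\int_{-R}^R\mu\,d\omega\le\pi\nu([-R-R',R+R'])/(1-P/R'^2)$.
\end{lemma}

\begin{proof}
(a) On the locked set write $x_k=\omega-\xi_k$ and $n_k=p_k\rho_k^{-4}$. Differentiating Eq.~\eqref{eq:band} gives
\begin{equation}
\sum_kn_k(x_k+\mu\mu')=0 .
\label{S:mean}
\end{equation}
We have $\sum n_kx_k^2\le1$, and $\sum n_k\ge1/P$ by the Cauchy--Schwarz inequality. Thus $(\mu\mu')^2\le\sum n_kx_k^2/\sum n_k\le P$.

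(b) $\Phi$ is a convex combination of values of $\phi$, and the second bound follows from Eq.~\eqref{S:basic}. On the locked set, Eq.~\eqref{S:mean} gives
\[
\Phi'=-2\sum_kn_k[\phi(\xi_k)-\phi(\omega)](x_k+\mu\mu'),\qquad\sum_kn_k(x_k+\mu\mu')^2\le\sum_kn_kx_k^2\le1,
\]
so $|\Phi'|\le2l$. Elsewhere $\rho_k=|x_k|$, and $|\Phi'|\le l(1-\sum p_kx_k^{-2})+2l\sum p_kx_k^{-2}\le2l$ almost everywhere. Since $\Phi$ is continuous, the claim follows.

(c) Along the graph each $\arg(w-\xi_k)$ goes from $\pi$ to $0$, so $\int\Im(S_\phi\,dw)=-\pi\int\phi\,d\nu$. On the other hand,
\[
\Im(S_\phi\,dw)=\Im S_\phi\,d\omega+\Re S_\phi\,d\mu=\Im S_\phi\,d\omega-\Re S_\phi\,d(\Im S).
\]
The closure of $\Omega$ contains no pole, and $S,S_\phi=O(1/w)$ at infinity. Green's theorem and the Cauchy--Riemann equations give $\int\Re S_\phi\,d(\Im S)=\cE_\phi$. The case $\phi=1$ is Eq.~\eqref{eq:area}.

(d) Let $\nu'$ be the restriction of $\nu$ to $[-R-R',R+R']$, divided by $1-P/R'^2$. At a locked $\omega\in[-R,R]$ the omitted stations contribute at most $P/R'^2$ to Eq.~\eqref{eq:band}. The band of $\nu'$ is therefore at least $\mu(\omega)$, and by (c) its area is at most $\pi\nu'(\mathbb R)$.
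\end{proof}

\subsection{Self-consistency}

Take a stationary state with $P>0$ in the critical limit. Averaging Eq.~\eqref{eq:head} over $i$ gives, for every station,
\begin{equation}
K\,\overline{[Kr_i+\ii(\xi_k-\omega_i)]^{-1}}=1,\qquad K|r_i|=\mu(\omega_i).
\label{S:self}
\end{equation}

We first replace averages by integrals. Since $P\le K^2$, Lemma~\ref{lem:band}(a) bounds the $C^{1/2}$ norm of $\mu$ uniformly. For $|\phi|\le1$, the Cauchy--Schwarz inequality gives $|S_\phi(w)|\le\sqrt P$ and $|S_\phi(w)-S_\phi(w')|\le|w-w'|$ on the graph. Hence $S_\phi(w(\omega))$ also has a bounded $C^{1/2}$ norm. Mollifying at the scale $d_N$ shows that, for any $\psi$,
\begin{equation}
\Big|\overline{\psi(\omega_i)}-\int\psi g\,d\omega\Big|\le C\sqrt{d_N}\,\|\psi\|_{C^{1/2}}\le C\delta^6\|\psi\|_{C^{1/2}} .
\label{S:quad}
\end{equation}

\emph{First sum rule.} Let $0\le\phi\le1$. Multiply the real part of Eq.~\eqref{S:self} by $p_k\phi(\xi_k)$, sum over $k$ and use $Kr_i\le\mu(\omega_i)$. This gives $\int\phi\,d\nu\le K\int|\Im S_\phi|\,g\,d\omega+O(\delta^6)$. With $K\pi g(0)=1+\delta$ and Lemma~\ref{lem:band}(c),
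\begin{equation}
\cE_\phi+\int\Big(1-\frac g{g(0)}\Big)|\Im S_\phi|\,d\omega\le\pi\delta\int\phi\,d\nu+O(\delta^6).
\label{S:rule1}
\end{equation}

\emph{Second sum rule.} Let $\phi$ be Lipschitz, with $|\phi|\le1$. The imaginary part of Eq.~\eqref{S:self} does not depend on the signs of the $r_i$, and gives $\int g\,\Re S_\phi\,d\omega=O(\delta^6)$. Almost everywhere,
\[
\Re S_\phi=\frac d{d\omega}\sum_kp_k\phi(\xi_k)\ln\rho_k-\Phi\,\mu\mu' .
\]
Integrate over $[-L,L]$, by parts in the last term, and then against $\kappa$. We obtain
\begin{equation}
\sum_kp_k\phi(\xi_k)J_k+\frac12\int\big[\mu^2\Phi\big]_{-L}^{L}\,\kappa(dL)=\frac12\int g\mu^2\Phi'\,d\omega+O(\delta^6),\qquad J_k=\int\ln\frac{\rho_k(-L)}{\rho_k(L)}\,\kappa(dL).
\label{S:rule2}
\end{equation}

We need two estimates of $J_k$. For $\xi_k>0$ we have $\rho_k(-L)^2\ge(L+\xi_k)^2$ and $\rho_k(L)^2\le(L-\xi_k)^2+P$. The inequality $\ln y\ge1-1/y$ gives $2J_k\ge\int(4L\xi_k-P)(L+\xi_k)^{-2}\kappa(dL)$. Use $(L+\xi_k)^2\ge4L\xi_k$ in the term with $P$, and treat $\xi_k<0$ symmetrically. For every $R_1$ there is then $c>0$ such that
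\begin{equation}
{\rm sgn}(\xi_k)J_k\ge c|\xi_k|\,\bm1_{|\xi_k|\le R_1}-CP/|\xi_k| .
\label{S:Jlow}
\end{equation}

Next, $0\le\ln\rho_k-\ln|\omega-\xi_k|\le\frac12\ln[1+P/(\omega-\xi_k)^2]$, and $\kappa$ has a bounded density near $0$. So, as $\xi_k\to0$,
\begin{equation}
J_k=\int\ln\Big|\frac{L+\xi_k}{L-\xi_k}\Big|\,\kappa(dL)+O(\sqrt P)=\pi g(0)b\,\xi_k+o(\xi_k)+O(\sqrt P).
\label{S:Jasym}
\end{equation}
In the last step the range $L\le2|\xi_k|$ contributes $O(\xi_k^2)$, and dominated convergence applies to the rest.

\section{Proof of the 3/2 law}\label{S:law}

\subsection{Upper bound for every stationary state}

We show that $P\le C\delta^3$. We may assume that $\delta$ is small and $P\ge\delta^4$. Equation~\eqref{S:rule1} with $\phi=1$ then gives
\begin{equation}
\cE+\int\Big(1-\frac g{g(0)}\Big)\mu\,d\omega\le4\delta P .
\label{S:energy}
\end{equation}
Let $y_1(\omega)$ and $y_2(\omega)$ lie between $\mu(\omega)$ and a constant $\eta$. Integrating $S'$ along vertical segments,
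\begin{equation}
\int|S(\omega+\ii y_1)-S(\omega+\ii y_2)|^2d\omega\le\eta\,\cE .
\label{S:vertical}
\end{equation}
Put $\Lambda=\sqrt{P/\delta}$. Then $\Lambda\cE\le4P^2/\Lambda$, and $\|S(\cdot+\ii\Lambda)\|_2\le P\sqrt{\pi/\Lambda}$ by Minkowski's inequality. Hence
\begin{equation}
\|S(\cdot+\ii y)\|_2\le4P/\sqrt\Lambda\quad\text{whenever }\mu\le y\le\Lambda,\qquad\text{and so}\qquad\|\mu\|_2\le4P/\sqrt\Lambda .
\label{S:L2}
\end{equation}

The spectrum cannot be much narrower than $\Lambda$. Let $\eta=\Lambda/200$, which exceeds $\sqrt P$ for small $\delta$. Then
\[
\frac\pi2\,\nu([-\eta,\eta])\le\int_{-2\eta}^{2\eta}|\Im S(\omega+\ii\eta)|\,d\omega\le8P\sqrt{\eta/\Lambda},
\]
so $\nu([-\eta,\eta])\le P/2$.

Nor can it escape to infinity. Fix $R$ with $g\le g(0)/2$ outside $[-R,R]$. Equations~\eqref{eq:area} and \eqref{S:energy} give $\int_{-R}^R\mu\ge(\pi-12\delta)P$. Take $R'=8K_c$ and $R_1=R+R'$. By Lemma~\ref{lem:band}(d),
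\begin{equation}
\nu([-R_1,R_1])\ge(1-4\delta)(1-P/R'^2)\,P\ge3P/4 .
\label{S:far}
\end{equation}
Thus a power of at least $P/4$ lies in $\Lambda/200<|\xi|\le R_1$.

Now apply Eq.~\eqref{S:rule2} with $\phi(\xi)=\max[-1,\min(1,\xi/\Lambda)]$. By Lemma~\ref{lem:band}(b) and Eq.~\eqref{S:L2}, its right side is at most $CP^2/\Lambda^2+O(\delta^6)\le C\delta P$. The same lemma shows that $\omega\Phi(\omega)\ge0$ for $|\omega|\ge\sqrt P$, so the boundary term is at least $-P\kappa((0,\sqrt P])\ge-CP^2$. With Eq.~\eqref{S:Jlow},
\begin{equation}
c\Lambda P\le\int_{|\xi|\le R_1}\xi\phi\,d\nu\le C\big(\delta P+P^2/\Lambda+P^2\big).
\label{S:moment}
\end{equation}
Since $P/\Lambda=\delta\Lambda$ and $P\le K\sqrt\delta\,\Lambda$, the last two terms are absorbed on the left. Hence $\Lambda\le C\delta$, that is, $P\le C\delta^3$.

\subsection{Lower bound for transversally stable states}

Define the rescaled band $\beta_\delta$ by $\mu(\Gamma x)=\delta\Gamma\beta_\delta(x)$, with $\mu=0$ if $P=0$. Let $\nu_\delta$ have the masses $p_k/(\delta\Gamma^2)$ at the points $\xi_k/\Gamma$. Note that $\delta\Gamma^2=(K_ch_0)^2$. Put
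\[
\Pi(\zeta)=\frac1\delta\Big[1-K\,\overline{(\Gamma\zeta+Kr_i-\ii\omega_i)^{-1}}\Big].
\]
If $\Pi(\zeta)=0$, then $\Gamma\zeta$ is an eigenvalue of $M$, with eigenvector $(\Gamma\zeta+Kr_i-\ii\omega_i)^{-1}$.

We have $K|r_i|\le C\delta^{3/2}$, $\overline{Kr_i}=P/K$ and $\overline{\mu(\omega_i)}\le\pi g(0)P+O(\delta^6)$. Therefore
\[
\overline{|\mu(\omega_i)-Kr_i|}=O(\delta^4),\qquad\overline{(Kr_i)^2}=O(\delta^{9/2}).
\]
Expand $\Pi$ to first order in $Kr_i$, replace $Kr_i$ by $\mu(\omega_i)$, and apply Eq.~\eqref{S:quad} to $\mu/(\Gamma\zeta-\ii\omega)^2$, whose norm is $O(\delta^{-3})$. On compact subsets of $\Re\zeta>0$ these steps change $\Pi$ by $O(\delta^{1/2})$, $O(\delta)$ and $O(\delta^2)$. With Eq.~\eqref{S:Pi0},
\begin{equation}
\Pi(\zeta)=\zeta-1+\int\frac{Kg(\Gamma x)\,\beta_\delta(x)}{(\zeta-\ii x)^2}\,dx+o(1).
\label{S:disp}
\end{equation}
By Eq.~\eqref{eq:area}, $\|\beta_\delta\|_1\le CP/\delta^3$. If $P/\delta^3\to0$ along a subsequence, then $\Pi\to\zeta-1$, and Hurwitz's theorem gives an unstable eigenvalue. From now on the states are transversally stable, so $P$ is of order $\delta^3$ and $\Lambda$ is of order $\delta$.

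\subsection{The parabola}

By Eq.~\eqref{S:far} the power outside $[-R_1,R_1]$ is $o(P)$. By Eq.~\eqref{S:moment}, $\int_{\Lambda\le|\xi|\le R_1}|\xi|\,d\nu\le C\delta P$. So the $\nu_\delta$ are tight. Pass to a subsequence along which they converge weakly to a measure $\nu_*$, which is nonzero. Let $\hat S$ and $S_*$ be the transforms $\int(w-x)^{-1}$ of $\nu_\delta$ and $\nu_*$.

The rescaled graph of the band has height $O(\sqrt\delta)$, and the rescaled energy $\cE/(\delta\Gamma)^2$ is bounded. For fixed $\eta>0$ and small $\delta$, Eq.~\eqref{S:vertical} thus gives
\[
\|\beta_\delta+\Im\hat S(\cdot+\ii\eta)\|_2^2\le C\eta .
\]
Also $\hat S(\cdot+\ii\eta)\to S_*(\cdot+\ii\eta)$ in $L^2$, since the squared distance is the integral of a bounded continuous kernel against $(\nu_\delta-\nu_*)^{\otimes2}$. As $\eta$ is arbitrary, $\beta_\delta$ is a Cauchy sequence in $L^2$. Its limit $\beta$ obeys $\|\beta+\Im S_*(\cdot+\ii\eta)\|_2^2\le C\eta$, and letting $\eta\to0$ gives $d\nu_*=\beta\,dx/\pi$.

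Apply Eq.~\eqref{S:rule2} with $\phi(\xi)=\varphi(\xi/\Gamma)$, $\varphi\in C_c^\infty$, and divide by $(\delta\Gamma)^2$, which is of order $\delta^4$. By Eq.~\eqref{S:Jasym} the first term tends to $g(0)\int x\varphi\beta\,dx$. The boundary term is negligible. Near the origin, where $\kappa$ has a bounded density, it is $O(\|\mu\|_2^2)=O(\delta^5)$. Away from the origin $\mu^2\le P$ and $|\Phi|\le CP$, so it is $O(\delta^6)$.

On the right side, $g(\Gamma x)\beta_\delta^2\to g(0)\beta^2$ in $L^1$. By Lemma~\ref{lem:band}(b), $\Phi(\Gamma x)\to\varphi(x)$ uniformly and with bounded derivatives, so the derivatives converge weak-$*$ in $L^\infty$. In the limit,
\begin{equation}
\int x\varphi\beta\,dx=\frac12\int\beta^2\varphi'\,dx,\qquad\text{that is,}\qquad(\beta^2)'=-2x\beta .
\end{equation}
It follows that $\beta$ is continuous and that $\beta'=-x$ wherever $\beta>0$. Each component of $\{\beta>0\}$ is then an interval centred at $0$, so there is just one:
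\begin{equation}
\beta(x)=\tfrac12(\ell^2-x^2)_+,\qquad S_*'(w)=\frac1\pi\Big[2\ell-w\ln\frac{w+\ell}{w-\ell}\Big],\qquad\ell>0 .
\label{S:beta}
\end{equation}

\subsection{The width}

\emph{Stability gives $\ell\ge\pi/2$.} By Eqs.~\eqref{S:disp} and \eqref{S:beta},
\[
\Pi(\zeta)\to\zeta-1+\frac2\pi\Big[\ell-\zeta\arctan\frac\ell\zeta\Big].
\]
On the positive axis this limit goes from $2\ell/\pi-1$ to $+\infty$. If $\ell<\pi/2$ it has a positive zero, and Hurwitz's theorem contradicts transversal stability.

\emph{The first sum rule gives $\ell\le\pi/2$.} Fix $\sigma>0$, and take $\varphi(x)=\sigma^2/(\sigma^2+x^2)$ and $\phi=\varphi(\cdot/\Gamma)$. In rescaled variables Eq.~\eqref{S:rule1} gives
\begin{equation}
\limsup\ \Re\iint_{\Omega/\Gamma}\hat S_\varphi'\,(\hat S')^*\le\int\varphi\beta\,dx,\qquad\hat S_\varphi(w)=\int\frac{\varphi\,d\nu_\delta}{w-x}.
\label{S:local}
\end{equation}
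Split the domain at a small height $\eta<\sigma/2$.

For the lower part we use $\varphi(x)-\varphi(w)=\varphi(x)\varphi(w)(w^2-x^2)/\sigma^2$. It gives $\hat S_\varphi=\varphi(w)(\hat S+c_0w+c_1)$, with bounded constants $c_0,c_1$. Below the height $\eta$ we therefore have
\[
\hat S_\varphi'=\varphi(w)\hat S'+O_\sigma\big(|\hat S|+(1+|w|^2)^{-1}\big),\qquad\Re\varphi(w)>0 .
\]
The first term contributes a nonnegative amount to the integral. By Eq.~\eqref{S:L2} the second has norm $O_\sigma(\sqrt\eta)$ in $L^2$ of the lower part, where $\hat S'$ has a bounded norm. So the lower part contributes at least $-C_\sigma\sqrt\eta$.

For small $\delta$ the upper part is a half-plane. By Green's theorem it contributes $-\int\Im\hat S_\varphi\,\Re\hat S'\,dx$, along $\Im w=\eta$. Both factors converge in $L^2$ as $\delta\to0$, and again as $\eta\to0$, because $\varphi\beta$ and $\beta'$ lie in $L^2$. The limit is $\int\varphi\beta\,\Re S_*'(x+\ii0)\,dx$. Equation~\eqref{S:local} becomes
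\[
\int\varphi\,\beta\,\big[1-\Re S_*'(x+\ii0)\big]dx\ge0 .
\]
Divide by $\pi\sigma$ and let $\sigma\to0$. By Eq.~\eqref{S:beta}, $\beta(0)(1-2\ell/\pi)\ge0$.

Hence $\ell=\pi/2$ along every convergent subsequence. Since $K/K_c\to1$, this is Eq.~\eqref{eq:parabola}. The total mass $2\ell^3/3\pi=\pi^2/12$ gives Eq.~\eqref{eq:law}.

\subsection{The number of stations}

By Eq.~\eqref{S:basic}, $\mu^2/\rho_k^2=1-(\omega-\xi_k)^2/\rho_k^2\ge[1-(\omega-\xi_k)^2/p_k]_+$. Therefore
\begin{equation}
\frac43\sum_kp_k^{3/2}\le\sum_kp_k\int\frac{\mu^2}{\rho_k^2}\,d\omega=\|\mu\|_2^2=\frac4{15}\,\ell^5\delta^2\Gamma^3\,[1+o(1)] .
\end{equation}
If $n$ stations carry the power $\theta P$, H\"older's inequality gives $(\theta P)^3\le n(\sum_kp_k^{3/2})^2$. With $P\sim2\ell^3\delta\Gamma^2/3\pi$ and $\ell=\pi/2$, we find $\theta^3\le[27\pi^4/400+o(1)]\,n\delta$, and $27\pi^4/400<7$. This completes the proof of Theorem~\ref{th:law}. \qed

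\section{The first burst}\label{S:burst}

\subsection{The profile}

Let $\cC_*[a]$ be the cubic term of Eq.~\eqref{eq:amp}, including the factor $\frac12$. The equation and the condition at $-\infty$ are equivalent to
\begin{equation}
a(s)=e^s-\int_{-\infty}^se^{s-s'}\cC_*[a](s')\,ds' .
\label{S:a}
\end{equation}
For very negative $s_0$, the right side is a contraction of the set $|a|\le2e^s$ on $(-\infty,s_0]$. The solution then continues uniquely as long as it stays bounded. Let
\[
V(s)=a(s)^2+\frac12\int_0^\infty\Big[\int_{-\infty}^sa(s')\,a(s'-v)\,ds'\Big]^2dv .
\]
Differentiation gives $V'=2a^2\le2V$. Since $e^{-2s}V\to1$ at $-\infty$, we get $|a|\le e^s$, and the solution is global.

As long as $a$ has been nondecreasing, it is positive and $a'\le a$, so $a(s-u)\ge e^{-u}a(s)$. Then $0\le a'\le a-a^3/8$, and $a\le\sqrt8$. If this lasted for ever, $\cC_*[a]$ would tend to infinity while $a$ stayed bounded, contradicting $a'\ge0$. So the first peak occurs at a finite $s$.

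\subsection{The linear part}

For $\lambda$ in the first quadrant, $\arctan(\lambda/L)$ lies in the first quadrant and has modulus at least $c\min(|\lambda|/L,1)$. The fourth quadrant is symmetric. There is thus no cancellation in Eq.~\eqref{S:chi}, and $|\pi g(0)-\chi(\lambda)|\ge c\min(|\lambda|,1)$. Hence
\[
|\Pi_0(\zeta)|\ge c\min(|\zeta|,1/\delta)-C\qquad(\Re\zeta\ge\tfrac12).
\]
Together with Eq.~\eqref{S:Pi0}, this shows that for small $\delta$ the function $\Pi_0$ has exactly one zero $\zeta_\delta$ in that half-plane. The zero is simple and tends to $1$. Moreover $1/\Pi_0$ is uniformly bounded on $\Re\zeta=\frac34$ and on $\Re\zeta\ge\frac54$.

Let $\bff_{\rm lin}$ vanish for $t<0$ and solve $\bff_{\rm lin}-Kk_N*\bff_{\rm lin}=K\overline{\bz_i^0}$. Its Laplace transform is the rational function
\[
\frac{K\,\overline{\bz_i(0)(\lambda-\ii\omega_i)^{-1}}}{1-K\chi_N(\lambda)} .
\]
By orthonormality the numerator has squared norm $K^2\,\Re\chi_N/(N\,\Re\lambda)$. At $\lambda_\delta=\Gamma\zeta_\delta$ we have $\chi_N=1/K$, and the derivative of the denominator tends to $b$. So the residue $\bv_0$ there has norm of order $(N\delta)^{-1/2}$. The same function, on the line $\Re\lambda=\frac34\Gamma$, is the two-sided transform of $\bff_{\rm lin}-\bv_0e^{\lambda_\delta t}$. By Plancherel's theorem,
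\begin{equation}
\big\|e^{-3\Gamma t/4}\big(\bff_{\rm lin}-\bv_0e^{\lambda_\delta t}\big)\big\|_{L^2(\mathbb R)}\le C\delta^{-3/2}N^{-1/2}.
\label{S:lin}
\end{equation}

Put $f_0=K_ch_0=\delta^{3/2}/b$ and $W=N^{1/2}\delta^2$. Testing $d_N$ with $\min[1,{\rm dist}(\omega,\{\omega_i\})]$ gives $d_N\ge c/N$, so $W\ge c\delta^{-4}$. Define $t_*$ and a unit vector $\bv$ by $\bv_0e^{\lambda_\delta t_*}=f_0\bv$. Then $e^{\Gamma t_*}=W^{1+o(1)}$, which is the time stated in Theorem~\ref{th:burst}.

Write $\bff(t_*+s/\Gamma)=f_0\bF(s)$, and likewise for $\bff_{\rm lin}$. Let $\|\bF\|_{\theta,s}$ be the norm of $e^{-\theta s'}\bF(s')$ in $L^2(-\infty,s)$. Fix $s_1$, on which constants may now depend. Equation~\eqref{S:lin} gives
\begin{equation}
\|\bF_{\rm lin}-e^s\bv\|_{3/4,s_1}\le C\delta^{-1/2}W^{-1/4+o(1)}+o(1)\to0 .
\label{S:lin2}
\end{equation}

\subsection{The nonlinear part}

We have $\frac d{dt}\overline{|\bu_i|^2}=2\langle\bff,k_N*\bff\rangle$. Equation~\eqref{S:passive} with $\gamma=\frac34\Gamma$ then bounds $U$, and the Cauchy--Schwarz inequality bounds $Y$. For any field,
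\begin{equation}
U\le C\delta\,e^{3s/4}\|\bF\|_{3/4,s},\qquad Y\le C\delta^{1/2}e^{3s/4}\|\bF\|_{3/4,s}.
\end{equation}
By Eq.~\eqref{S:cubic}, the rescaled form $\cC_\delta=K\cC/(\delta f_0)$ obeys
\begin{equation}
|\cC_\delta[\bF_1,\bF_2,\bF_3](s)|\le Ce^{9s/4}\prod_{j=1}^3\|\bF_j\|_{3/4,s}.
\label{S:tri}
\end{equation}

Let $\mathcal R_\delta$ be the causal operator with Laplace symbol $1/\Pi_0$. It is uniformly bounded in each norm $\|\cdot\|_{5/4,s}$. By dominated convergence it tends strongly to the operator with symbol $1/(\zeta-1)$, which is the integral in Eq.~\eqref{S:a}.

Let $X(s)=\|\bF-a\bv\|_{3/4,s}$, a continuous function that vanishes at $-\infty$. While $s\le s_1$ and $X\le1$ we have $Y\le1$, and Eq.~\eqref{S:field} reads
\begin{equation}
\bF=\bF_{\rm lin}-\mathcal R_\delta\big(\cC_\delta[\bF]+\bm\eta\big),\qquad|\bm\eta|\le CW^{-1}e^{3s/4}\bm1_{s\ge-\Gamma t_*}+C\delta^{1/2}e^{3s}.
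\label{S:F}
\end{equation}
Hence $\|\bm\eta\|_{5/4,s}\le CW^{-1/2+o(1)}+C\delta^{1/2}\to0$.

Next we evaluate $\cC_\delta$ on the profile. Put
\[
\hat u(x,s)=\int_0^\infty e^{\ii xp}a(s-p)\,dp,\qquad I(x,s)=\int_0^\infty e^{\ii xv}a(s-v)\,[\hat u\,\Re\hat u](x,s-v)\,dv .
\]
For $s\le s_1$ we have $|a|+|a'|\le Ce^s$. So $I$ is Lipschitz in $x$ and $I=O((1+x^2)^{-1})$. Since $f_0^2=\delta\Gamma^2$ and $d_N=o(\Gamma^2)$,
\[
\cC_\delta[a\bv](s)=\frac K\Gamma\,\overline{I(\omega_i/\Gamma,s)}\;\bv=\Big[\frac1\pi\int I(x,s)\,dx+o(1)\Big]\bv .
\]
Write $\hat u\,\Re\hat u=\frac12(\hat u^2+|\hat u|^2)$. For $v\ge0$, Fourier inversion gives
\[
\int e^{\ii xv}\hat u^2\,dx=0,\qquad\int e^{\ii xv}|\hat u(x,s-v)|^2dx=2\pi\int_v^\infty a(s-u)\,a(s-u-v)\,du .
\]
Thus $\pi^{-1}\int I\,dx$ is the integral of $a(s-u)a(s-v)a(s-u-v)$ over $u>v>0$. By symmetry this is $\cC_*[a]$. With the bound \eqref{S:tri}, dominated convergence gives $\|\cC_\delta[a\bv]-\cC_*[a]\bv\|_{5/4,s_1}\to0$.

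Finally, multiply Eq.~\eqref{S:a} by $\bv$ and subtract it from Eq.~\eqref{S:F}. By Eq.~\eqref{S:tri}, $|\cC_\delta[\bF]-\cC_\delta[a\bv]|\le Ce^{9s/4}X(s)$. Using Eq.~\eqref{S:lin2} and $\|\cdot\|_{3/4,s}\le e^{s_1/2}\|\cdot\|_{5/4,s}$, we obtain
\begin{equation}
X(s)^2\le o(1)+C\int_{-\infty}^se^{2s'}X(s')^2\,ds' .
\end{equation}
By Gronwall's inequality $X$ stays below $1$ up to $s_1$, and $X(s_1)\to0$. Since $|\bh|/h_0=(K_c/K)|\bF|$ and $s_1$ is arbitrary, this proves Theorem~\ref{th:burst}. \qed

\end{document}
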